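# Constrained Network Aggregative Games in Almost-Linear Time: Fixed Dimension and Symmetric Nonexpansive Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network aggregative game, every agent minimizes a quadratic cost over a private convex set, and the cost depends on a weighted average of the neighbors' strategies. We study the computation of Nash equilibria when strategies have fixed dimension and the coupling matrix in the cost is symmetric and dominated by the individual quadratic term. For every fixed $\eta>0$, we give a randomized central algorithm that finds an $\varepsilon$-Nash equilibrium with $m^{1+\eta}\log^{O(1)}(\beta/\varepsilon)$ exact arithmetic operations and projections onto individual constraint sets. Here $m$ is the number of links and $\beta$ bounds the data. The network may be any weighted directed graph with row-stochastic weights, and the constraints may be any compact convex sets. No contraction margin or spectral gap is needed. The result applies in particular to multi-dimensional constrained opinion dynamics with any mixture of followers and stubborn agents.

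## I. Introduction

Many large populations consist of agents who react to an average of what their neighbors do, within limits of their own. Parise, Grammatico, Gentile and Lygeros [1] modeled such populations as *network aggregative* (NA) games, with vector strategies and personal convex constraints. They gave conditions under which best response iterations converge to a Nash equilibrium, and they supported the scalability of these iterations by simulations. Convergence theory has since been developed further [2]–[4]. In the worst case, however, iterations along the links need a number of sweeps proportional to the population size (Section II).

Without constraints this difficulty can be avoided. The equilibrium of the Friedkin–Johnsen model [5] solves a diagonally dominant linear system, and such systems can be solved in nearly linear time, also on directed networks [6]–[9]. The question is whether a comparable bound survives when every agent has its own multi-dimensional convex constraint.

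We show that it does, for strategies of fixed dimension and symmetric nonexpansive coupling. The algorithm is run by a coordinator who knows the network and the costs, and who learns about the constraints only by asking agents for projections.

The proof has two main ingredients. First, we replace the directed network, level by level, by a shallow tree. A level that shrinks the network by a factor of about $K$ costs only about $K$ calls to the next level, because the antisymmetric part of the error is a sum of signed areas of cycles. Second, we replace each constraint by an affine model that is refreshed only when its agent has moved. Each level passes its input to the next one gradually, so the total quadratic variation of the strategies stays almost linear at all time scales. This bounds the number of refreshes.

The paper proceeds as follows.

- Section II recalls constrained opinion dynamics and shows why local iterations can be slow.
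- Section III fixes the setting and discusses earlier work.
- Section IV states the main theorem and the more general result behind it.
- Section V describes the algorithm.
- Section VI gives two applications.

Section VII lists open questions. Appendix A collects the results that we quote, Appendix B contains the proofs, and Appendix C describes the implementation.

### Notation

$\mathbb B$ is the closed Euclidean unit ball, $\otimes$ is the Kronecker product, and $\|x\|_W:=(x^\top Wx)^{1/2}$ for $W\succcurlyeq0$. Constants in $O(\cdot)$ depend only on the dimension $n$ and on $\eta$. Given a size parameter $\Gamma$, we write $\mathrm{poly}$ for a quantity bounded by $\Gamma^{O(1)}$, and $\mathrm{plog}$ for one bounded by $(\log\Gamma)^{O(1)}$. Since $\Gamma$ can be increased, we assume that it exceeds any constant we need.

## II. A motivating example: constrained opinion dynamics

In the model of [1, Section II-A], agent $i$ holds opinions $x^i\in\mathcal X^i\subseteq[0,1]^n$ on $n$ topics and minimizes

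$$\sum_{j\ne i}P_{ij}\|x^i-x^j\|^2+\theta_i\|x^i-x^i_{(0)}\|^2. \tag{1}$$

The matrix $P$ is row stochastic with zero diagonal, $x^i_{(0)}\in[0,1]^n$ is an initial opinion, and $\theta_i\ge0$ measures stubbornness.

Take $n=1$ and a directed ring of $N$ agents with $\theta_i=0$. Let $\mathcal X^1$ be $\{0\}$ or $\{1\}$, and let $\mathcal X^i=[0,1]$ for $i>1$. If every agent is within $1/(2N)$ of its best response, then $|x^N-x^1|<1/2$, so $x^N$ reveals $\mathcal X^1$. Any scheme that passes information along the links therefore needs $N-1$ rounds. For the synchronous schemes of [1], this means $\Omega(N^2)$ updates on a network with $N$ links.

## III. Game setting and previous work

### A. Network aggregative games

Agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subset\mathbb R^n$ and pays

$$J^i(x^i,\sigma^i)=q_i\|x^i\|^2+2(C\sigma^i+c_i)^\top x^i,\qquad \sigma^i=\sum_jP_{ij}x^j.$$

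This is the cost of [1] in coordinates where its matrix $Q$ is the identity. The best response is

$$x^{i\star}(\sigma^i)=\mathrm{Proj}_{\mathcal X^i}\big(-(C\sigma^i+c_i)/q_i\big).$$

**Assumption 1 (Data).** $P$ is nonnegative and row stochastic, with zero diagonal and $m$ nonzero entries. Each $\mathcal X^i\subseteq\mathbb B$ is nonempty, compact and convex. Moreover, $1\le q_i\le\beta$ and $\|c_i\|\le\beta$. □

**Assumption 2 (Coupling).** $C=C^\top$ and $\|C\|\le q_i$ for all $i$. □

The inequality in Assumption 2 is the nonexpansiveness condition $M_i\succcurlyeq0$ of [1, Theorem 3]. We add symmetry of $C$, but we do not need the condition $\|P\|\le1$ imposed there.

**Definition 1 ($\varepsilon$-Nash equilibrium).** Strategies $x^i\in\mathcal X^i$ form an $\varepsilon$-Nash equilibrium if $\|x^i-x^{i\star}(\sigma^i)\|\le\varepsilon$ for every $i$. □

At such a profile no agent can gain more than $6\beta\varepsilon$ by deviating.

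An *operation* is an exact arithmetic operation on real numbers, or one projection onto one set $\mathcal X^i$. If $C$ is invertible, a projection is the same as a best response to a signal chosen by the coordinator.

### B. Previous work

The closest result is that of Chen, Peng and Wang [10], who solve flow diffusion in nearly linear time. Their variables are scalar, their bounds are one-sided, and their graph is undirected. Vladu [11] needs about $N^{1/3}$ interior point iterations for nonnegativity constraints and a symmetric M-matrix. See [12], [13] for later work on M-matrix scaling and on linear complementarity, where the variables are again scalar.

For vector strategies, interior point methods use about $\sqrt N$ linear systems, each of which can be solved in nearly linear time on undirected networks [14]. Lazy updates lead to matrix multiplication time [15], and to nearly linear time for problems of small treewidth [16]. For decomposable convex minimization, nearly linearly many oracle calls suffice [17], but the running time is larger. We are not aware of an earlier almost-linear bound for arbitrary convex constraints with $n\ge2$ on general networks, even undirected ones.

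Several of our tools are borrowed. Forests attached to a small core are due to Mądry [18] and are used spectrally in [10]. Adding an undirected Laplacian to control a directed one appears in [19]. Our extrapolation step is that of Malitsky and Tam [20]. Lazily refreshed barrier models, stored implicitly on a tree, follow [15], [16]. The treatment of signs by a double cover goes back to Gremban [21].

## IV. Nash equilibria in almost-linear time

### A. Network aggregative games

**Theorem 1.** Fix $n$ and $\eta>0$. There is a randomized algorithm that, for every game satisfying Assumptions 1 and 2 and every $\varepsilon\in(0,1/3]$, returns an $\varepsilon$-Nash equilibrium with probability at least $1-1/m$, using

$$O\big(m^{1+\eta}\log^{O(1)}(\beta/\varepsilon)\big)$$

operations. □

### B. Variational inequalities on Eulerian networks

A weighted directed graph is *Eulerian* if incoming and outgoing weights agree at every vertex. Its Laplacian is defined by $y^\top Lx=\sum_{e=(i,j)}w_e\,y^i(x^i-x^j)$. The symmetric part $U$ and the antisymmetric part $S$ of an Eulerian Laplacian satisfy

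$$x^\top Ux=\tfrac12\sum_{e=(i,j)}w_e(x^i-x^j)^2,\qquad y^\top Sx=\tfrac12\sum_{e=(i,j)}w_e(x^iy^j-x^jy^i). \tag{2}$$

We use graphs on $\{0,1,\dots,N\}$, where vertex $0$ is a ground. In a product $L\otimes\Sigma$, the row and column of $L$ indexed by $0$ are deleted, which amounts to fixing $x^0=0$.

**Theorem 2.** Fix $n$ and $\eta>0$. Let $L$ be the Laplacian of a connected Eulerian graph on $\{0,\dots,N\}$ with $m\le\Gamma$ edges and weights in $[1/\Gamma,\Gamma]$. Let

$$A=D+L\otimes\Sigma,$$

where $0\preccurlyeq\Sigma\preccurlyeq\Gamma I_n$ and $D$ is block diagonal with symmetric blocks $\Gamma^{-1}I_n\preccurlyeq D_i\preccurlyeq\Gamma I_n$. Let $\|b\|\le\Gamma$, and let $\mathcal X$ be a product of nonempty compact convex sets $\mathcal X^i\subseteq\mathbb B$. Denote by $x^\star$ the unique point of $\mathcal X$ with

$$\langle Ax^\star-b,\;y-x^\star\rangle\ge0\quad\text{for all }y\in\mathcal X.$$

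A point within distance $1/\Gamma$ of $x^\star$ can be computed, with probability at least $1-1/\Gamma$, in $m^{1+\eta}\,\mathrm{plog}$ operations. □

## V. The iterative scheme and its convergence

This section uses the setting of Theorem 2.

### A. From the network to a tree

**Lemma 1 (Coarsening).** Let $L=U+S$ be the Laplacian of a connected Eulerian graph on $V\ni0$, with $m'\le\Gamma$ edges and weights between $1/\mathrm{poly}$ and $\mathrm{poly}$. Let $1\le K\le\mathrm{poly}$. With probability at least $1-\Gamma^{-2}$, one can compute in $m'\,\mathrm{plog}$ operations:

- a weighted spanning forest of depth at most $K$, with root set $V'\ni0$ and undirected Laplacian $F$;
- a connected Eulerian graph on $V'$ with Laplacian $L'$, at most $m'\,\mathrm{plog}/K$ edges, and weights between $1/\mathrm{poly}$ and $\mathrm{poly}$;
- matrices $H$ and $M$ such that

$$L+H-M=F+L',\qquad 0\preccurlyeq H\preccurlyeq1500K\,U,\qquad |y^\top Mx|\le\tfrac14\|x\|_H\|y\|_H.\quad\square$$

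Put $\eta'=\eta/(2n+3)$. Choose an integer $K=m^{\eta'}\mathrm{plog}$ for which Lemma 1 divides the number of edges by at least $m^{\eta'}$. Starting from $L_0=L$, apply the lemma repeatedly. This gives Laplacians $L_k$ on vertex sets $V_k$, with $m_k\le m^{1-k\eta'}$ edges, and forests $F_k$. After $\ell\le1+1/\eta'$ levels we have $V_\ell=\{0\}$.

For a scale $\tau\in[\Gamma^{-5},2\Gamma^5]$, define

$$A_k=\tau\big(D+(F_0+\dots+F_{k-1}+L_k)\otimes\Sigma\big),\qquad \|y\|_k^2=\langle A_ky,y\rangle.$$

Let $H_k$ and $M_k$ denote $\tau H\otimes\Sigma$ and $\tau M\otimes\Sigma$ for the matrices of level $k$. Diagonalizing $\Sigma$ gives

$$A_{k+1}=A_k+H_k-M_k,\qquad\|y\|_{H_k}^2\le1500K\|y\|_k^2,\qquad|\langle M_kx,y\rangle|\le\tfrac14\|x\|_{H_k}\|y\|_{H_k}. \tag{3}$$

Thus $A_0=\tau A$, while $A_\ell$ is symmetric and supported on a tree of depth at most $\ell K$.

### B. Affine models of the constraints

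Let $\zeta=\Gamma^{-9}$, let $\mathcal Y^i$ be the interior of $\mathcal X^i+\zeta\mathbb B$, and let $\mathcal Y=\prod_i\mathcal Y^i$. Let $\psi_i$ be the universal barrier of $\mathcal Y^i$ (Appendix A). Its local norm is $\|u\|_x=\|u\|_{\nabla^2\psi_i(x)}$, with dual norm $\|\cdot\|_x^*$. Fix a radius $\rho\le1/100$ and put $\xi=4\rho^2$.

A *model* of agent $i$ centered at $\bar x^i\in\mathcal Y^i$ is a pair $(g^i,W_i)$ with

$$\|g^i-\nabla\psi_i(\bar x^i)\|^*_{\bar x^i}\le\rho^2,\qquad(1-\rho)\nabla^2\psi_i(\bar x^i)\preccurlyeq W_i\preccurlyeq(1+\rho)\nabla^2\psi_i(\bar x^i).$$

A *state* consists of one model per agent and a *load* $f\in\mathbb R^{Nn}$. It determines vectors $x$ and $p$ through the linear system

$$A_\ell x+p=f,\qquad p^i=g^i+W_i(x^i-\bar x^i). \tag{4}$$

Write $W=\mathrm{diag}(W_i)$. The *drift* of agent $i$ is $d_i=\|x^i-\bar x^i\|_{W_i}$. A state is *valid* if all drifts are at most $\rho$.

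States change through two kinds of *events*. A *load event* changes $f$. A *refresh* of agent $i$ replaces its model by one centered at the current $x^i$. After either event, $x$ and $p$ are again given by (4).

For an interval $I$ of consecutive events, let $\Delta x$ and $\Delta p$ be the changes over $I$, let $\nu(I)$ be the number of refreshes in $I$, and let

$$\mu(I)=\sum_{i\text{ not refreshed in }I}\|\Delta x^i\|_{W_i}^2 .$$

**Lemma 2 (Properties of the models).**

1. In a valid state, $x\in\mathcal Y$, and $\langle p^i,y-x^i\rangle\le2n+2-\frac12\|y-x^i\|_{x^i}$ for all $y\in\mathcal Y^i$.
2. If $I$ begins and ends in valid states, then $\langle\Delta p,\Delta x\rangle\ge\mu(I)-2\xi^2\nu(I)$.
3. A refresh from a valid state changes $x$ by at most $2\xi$ in the new norm $\|\cdot\|_W$.
4. A model centered at distance at least $1/\mathrm{poly}$ from $\partial\mathcal Y^i$ can be computed in $\rho^{-2n}\mathrm{plog}$ operations. In a valid state with $\|p^i\|\le\mathrm{poly}$, the point $x^i$ is at such a distance. □

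### C. The scheme

We use the parameters

$$T=15000K,\quad\Lambda=\lceil a\log\Gamma\rceil,\quad B=\lceil\log_2(2N+1)\rceil+1,$$

$$\rho=\frac1{T\log^{a'}\Gamma},\qquad\gamma=\frac{\rho}{3\Lambda^\ell+3B+4},\qquad\bar h=3\gamma\Lambda^\ell,$$

where first $a$ and then $a'$ are chosen as sufficiently large constants.

A call $\mathrm{Push}_k(r,h)$ is meant to increase $A_kx+p$ by $r$. Its *error* is $e=r-A_k\Delta x-\Delta p$. The argument $h$ is a threshold for refreshes.

> **Algorithm 1:** $\mathrm{Push}_k(r,h)$
>
> **If $k<\ell$**, perform the following *phase* for $s=0,\dots,\Lambda-1$.
>
> 1. Set $u_0=\dot u_0=0$.
> 2. For $t=1,\dots,T$, call
> $$\mathrm{Push}_{k+1}\big(r/T+(H_k-M_k)u_{t-1}-M_k\dot u_{t-1},\;\;h+3\gamma s\Lambda^{\ell-k-1}\big).$$
> Let $u_t$ be the change of $x$ during this call, and let $\dot u_t=u_t-u_{t-1}$.
> 3. Set $r\leftarrow H_ku_T-M_k\dot u_T$.
>
> **If $k=\ell$ and $\|(A_\ell+W)^{-1}r\|_W>\gamma$**, *split*: call $\mathrm{Push}_\ell(r/2,h)$ twice.
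>
> **Otherwise**, set $f\leftarrow f+r$ and perform a *run*: select an agent with $d_i\ge\max_jd_j-\gamma$. If $d_i\le h$, stop. If not, refresh $i$ and select again.

The threshold rises from one phase to the next. As a result, an agent can be refreshed in a later phase only if it has moved during that phase.

> **Algorithm 2:** Path following
>
> **Initialization.** Let $x^i$ be the center of a rounding ellipsoid of $\mathcal Y^i$ (Fact 5), and compute a model centered there. Set $\tau=\Gamma^{-5}$.
>
> **Iterate.** Keeping $x$ and $p$, set $f\leftarrow A_\ell x+p$ for the current $\tau$. Call $\mathrm{Push}_0(-\tau(Ax-b)-p,\,3\gamma)$. If $\tau\ge\Gamma^5$, return $x$. Otherwise double $\tau$.

**Proposition 1 (One stage).** Suppose that $\mathrm{Push}_0(r,3\gamma)$ starts with all drifts at most $\bar h+\gamma$, with $\|r\|,\|f\|\le\mathrm{poly}$, and with $\sup_{y\in\mathcal Y}\langle r,y-x\rangle=O(N)$. Then all states visited are valid, the final drifts are at most $\bar h+\gamma$, and the error has norm at most $1/\Gamma$. The call can be carried out in $m^{1+\eta}\,\mathrm{plog}$ operations. □

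## VI. Network applications

### A. Constrained opinion dynamics

**Corollary 1.** Fix $n$ and $\eta>0$. Consider the game (1) on any directed network with $m$ links, with nonempty compact convex sets $\mathcal X^i$, and with $0\le\theta_i\le\beta$, where $\beta\ge1$. An $\varepsilon$-Nash equilibrium can be computed with the probability and cost stated in Theorem 1. If all $\theta_i\ge\theta$ for some $\theta\in(0,1]$, then every equilibrium opinion can be computed to within $\varepsilon$ in $O(m^{1+\eta}\log^{O(1)}(\beta/(\theta\varepsilon)))$ operations. □

This includes followers on a directed ring, for which the best response dynamics need not converge [1, Section VI-A].

### B. Convex objectives with network regularization

Since $\Sigma$ may be singular, Theorem 2 also handles convex individual costs. This gives a vector-valued counterpart of the diffusion problem of [10].

**Corollary 2.** Fix $n$ and $\eta>0$. Consider a connected undirected graph with $m\le\Gamma$ edges and weights in $[1/\Gamma,\Gamma]$. Let $\varphi_i:\mathcal X^i\to[0,1]$ be lower semicontinuous convex functions on nonempty compact convex sets $\mathcal X^i\subseteq\mathbb B$, accessed by projections onto $\{(x,t):\varphi_i(x)\le t\le1\}$. Then

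$$\sum_{\{i,j\}}w_{ij}\|x^i-x^j\|^2+\sum_i\varphi_i(x^i)$$

can be minimized to within $1/\Gamma$, with probability at least $1-1/\Gamma$, in $m^{1+\eta}\,\mathrm{plog}$ operations. □

## VII. Conclusion and Outlook

In fixed dimension and under Assumption 2, arbitrary convex constraints leave the exponent of the cost of computing an equilibrium unchanged, on every directed network.

The result has limits. The power of the logarithm grows with $n$ and $1/\eta$, so the bound is asymptotic, and we have not analyzed rounding errors. The algorithm is central, and Section II shows that communication along the links alone can require $N-1$ rounds. Two questions remain open here: whether the symmetry of $C$ can be dropped, and whether the dependence on $n$ can be made polynomial.

## Appendix A

**Fact 1 (Low-stretch trees [22]).** Every connected weighted undirected multigraph with $m$ edges has a spanning tree $\mathsf T$, computable in $m\log^{O(1)}m$ operations, with $\sum_e\mathrm{str}(e)\le m\log^{O(1)}m$. Here $\mathrm{str}(e)=w_e\sum_{g\in\mathsf T[e]}1/w_g$, and $\mathsf T[e]$ is the tree path between the ends of $e$.

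**Fact 2 (Eulerian sparsifiers [7]).** Let $L=U+S$ be an Eulerian Laplacian with $N'$ vertices, $m'\le\Gamma$ edges, and weights between $1/\mathrm{poly}$ and $\mathrm{poly}$. With probability at least $1-\Gamma^{-2}$, one can compute in $m'\,\mathrm{plog}$ operations an Eulerian Laplacian $\tilde L$ with $N'\,\mathrm{plog}$ edges such that $|y^\top(\tilde L-L)x|\le\frac14\|x\|_U\|y\|_U$ for all $x,y$.

**Fact 3 (M-matrix systems [9, Theorem 2], with the solver of [8]).** Let $P'\ge0$ have at most $m$ rows, at most $m$ nonzero entries, and row sums at most $1-\lambda$. With probability at least $1-m^{-2}$, one can compute in $m\log^{O(1)}(m/\lambda)$ operations a vector $\pi$ such that all entries of $(I-P'^\top)\pi$ lie in $[1/2,3/2]$.

**Fact 4 (Universal barrier [23], [24, Chapter 4]).** For a bounded open convex set $\mathcal Y\subset\mathbb R^n$, the function $\psi(x)=\log\mathrm{vol}\,(\mathcal Y-x)^\circ$ is an $n$-self-concordant barrier, where $^\circ$ denotes the polar body. Hence, for $x,y\in\mathcal Y$ and $d=\|y-x\|_x$,

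$$\langle\nabla\psi(x),y-x\rangle\le n,\qquad\langle\nabla\psi(y)-\nabla\psi(x),y-x\rangle\ge\frac{d^2}{1+d}. \tag{5}$$

Any $y\in\mathbb R^n$ with $d<1$ lies in $\mathcal Y$ and satisfies

$$\|\cdot\|_y^*\le\frac{\|\cdot\|_x^*}{1-d},\qquad\|\nabla\psi(y)-\nabla\psi(x)-\nabla^2\psi(x)(y-x)\|^*_x\le\frac{d^2}{1-d}. \tag{6}$$

If $\bar z$ and $\Omega$ are the mean and covariance of the uniform distribution on $(\mathcal Y-x)^\circ$, then

$$\nabla\psi(x)=(n+1)\bar z,\qquad\nabla^2\psi(x)=(n+1)\big((n+2)\Omega+\bar z\bar z^\top\big). \tag{7}$$

**Fact 5 (Rounding [25, Sections 4.3 and 4.6]).** Suppose that a convex body in fixed dimension has a weak membership oracle and lies between known balls of radii $1/\mathrm{poly}$ and $\mathrm{poly}$. In $\mathrm{plog}$ operations one can find an ellipsoid contained in the body whose dilation about its center by a factor $O(1)$ contains the body.

## Appendix B

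### Proof of Lemma 1 (Coarsening)

*The forest.* Ignore directions, take the tree $\mathsf T$ of Fact 1, and root it at $0$. Give vertex $i$ the mass $1+\sum_{e\ni i}\mathrm{str}(e)$. The total mass is $m'\,\mathrm{plog}$.

Repeatedly mark a lowest vertex whose remaining subtree has mass greater than $K$, and remove that subtree. Let $V'$ consist of $0$, the marked vertices, and their lowest common ancestors. Then $V'=\{0\}$ or $|V'|\le m'\,\mathrm{plog}/K$. Every component $Z$ of $\mathsf T-V'$ has mass at most $K$ and at most two neighbors in $V'$.

If $Z$ has two neighbors, let $\mathsf P_Z$ be the tree path joining them. For $g\in\mathsf P_Z$, let $\mathrm{cong}(g)$ be the total weight of the edges $e$ that have an end in $Z$ and satisfy $g\in\mathsf T[e]$. Let $g_Z$ minimize $\mathrm{cong}$ on $\mathsf P_Z$.

Delete from $\mathsf T$ all edges $g_Z$ and all edges with both ends in $V'$. This leaves a forest of depth at most $K$ in which every vertex $i$ has exactly one root $\hat\imath\in V'$. Write $x^\top F^\circ x=\sum_gw_gx_g^2$, where $g$ ranges over the forest edges and $x_g$ is the difference of $x$ across $g$. By (2), $F^\circ\preccurlyeq2U$.

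*Forest paths.* For $e=(i,j)$, let $F[e]=\mathsf T[e]$ if $\hat\imath=\hat\jmath$. Otherwise let $F[e]$ be the union of the forest paths from $i$ to $\hat\imath$ and from $j$ to $\hat\jmath$. Let $F_Z$ be the set of forest edges with an end in $Z$. Then $F[e]$ meets $F_Z$ only if $e$ has an end in $Z$.

A tree path that starts at $i\in Z$ and leaves the forest component of $i$ passes through $\hat\imath$ or through $g_Z$. Hence $F[e]\cap F_Z$ is contained in $\mathsf T[e]$, unless $g_Z\in\mathsf T[e]$, in which case it is contained in $\mathsf T[e]\cup\mathsf P_Z$. Let $\mathrm{res}$ denote the sum of $1/w_g$ over a set of edges. By the choice of $g_Z$,

$$\mathrm{cong}(g_Z)\,\mathrm{res}(\mathsf P_Z)\le\sum_{g\in\mathsf P_Z}\frac{\mathrm{cong}(g)}{w_g}\le\sum_{e\text{ meets }Z}\mathrm{str}(e)\le K.$$

Therefore $\sum_ew_e\,\mathrm{res}(F[e]\cap F_Z)\le2K$ for every $Z$.

Put $\phi_e(x)=\sum_{g\in F[e]}|x_g|$. Applying the Cauchy–Schwarz inequality in each of the at most two sets $F_Z$ met by $F[e]$ gives

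$$\sum_ew_e\phi_e(x)^2\le4K\,x^\top F^\circ x. \tag{8}$$

*The symmetric part.* Replace every edge $(i,j)$ by $(\hat\imath,\hat\jmath)$ and drop loops. The result is a connected Eulerian graph on $V'$, with Laplacian $L_c=U_c+S_c$. The number $\chi_e(x)=|x^{\hat\imath}-x^{\hat\jmath}|$ differs from $|x^i-x^j|$ by at most $\phi_e(x)$. So (8) gives

$$U\preccurlyeq2U_c+4KF^\circ,\qquad U_c\preccurlyeq2U+4KF^\circ. \tag{9}$$

*The antisymmetric part.* For a closed walk, define $\mathrm{Area}(x,y)=\sum(x^iy^j-x^jy^i)$, summed over its steps $(i,j)$. Adding constants to $x$ and $y$ does not change this sum, so we may assume that both vanish at the start of the walk. Each term equals $x^i(y^j-y^i)-y^i(x^j-x^i)$, and $|x^i|$ is at most half the total variation of $x$ along the walk. The same holds for $y$. Hence $|\mathrm{Area}|$ is at most the product of the two total variations.

Close each edge $e=(i,j)$ to a walk by returning along $F[e]$, using the step $(\hat\jmath,\hat\imath)$ if the roots differ. The variation of $x$ along this walk is at most $2(\phi_e+\chi_e)(x)$.

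Sum these walks, viewed as flows, with weights $w_e$. The sum is the original flow, minus the contracted flow, plus a flow on the forest. The sum and the first two flows are circulations. So the third is a circulation on a forest, and it vanishes. By (2),

$$y^\top(S-S_c)x=\tfrac12\sum_ew_e\,\mathrm{Area}_e(x,y).$$

With (8) and the Cauchy–Schwarz inequality, this yields

$$|y^\top(S-S_c)x|\le\|x\|_R\|y\|_R,\qquad R=16KF^\circ+8U_c. \tag{10}$$

*Sparsification.* Apply Fact 2 to $L_c$. To every edge of the result add, in both directions, a weight $1/\mathrm{poly}$ so small that the added Laplacian is at most $U_c/4$. We obtain an Eulerian $\tilde L=\tilde U+\tilde S$ with $|y^\top(\tilde L-L_c)x|\le\frac12\|x\|_{U_c}\|y\|_{U_c}$. In particular $\frac12U_c\preccurlyeq\tilde U\preccurlyeq\frac32U_c$, so this graph is connected and its weights lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. Set

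$$G=KF^\circ+\tilde U,\quad H=84G,\quad M=L-\tilde S,\quad F=84KF^\circ,\quad L'=\tilde L+83\tilde U.$$

Then $L'$ is an Eulerian Laplacian and $L+H-M=F+L'$. By (9), $G\preccurlyeq(14K+3)U$, so $H\preccurlyeq1500KU$.

Finally, $M=U+(S-S_c)+(S_c-\tilde S)$. By (9), (10) and the choice of $\tilde L$, the bilinear forms of these three terms are bounded by $4$, $16$ and $1$ times $\|x\|_G\|y\|_G$. Since $21/84=1/4$, the bound on $M$ follows. ∎

### Proof of Lemma 2 (Properties of the models)

In a valid state, $\|x^i-\bar x^i\|_{\bar x^i}\le\rho/\sqrt{1-\rho}$. So $x^i\in\mathcal Y^i$. The error in $g^i$, the error caused by $W_i$, and the remainder in (6) are each at most $1.1\rho^2$ in $\|\cdot\|^*_{\bar x^i}$. Changing norms by (6), we get

$$\|p^i-\nabla\psi_i(x^i)\|^*_{x^i}\le\xi. \tag{11}$$

1) Let $d=\|y-x^i\|_{x^i}$ and $z=(x^i+y)/2$. By (5), $\langle\nabla\psi_i(z),y-x^i\rangle\le2n$ and

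$$\langle\nabla\psi_i(z)-\nabla\psi_i(x^i),y-x^i\rangle\ge\frac{d^2}{2+d}\ge d-2.$$

Subtract and use (11).

2) An agent that is not refreshed contributes exactly $\|\Delta x^i\|^2_{W_i}$. For any other agent, let $d$ be the larger of the local norms of $\Delta x^i$ at the two endpoints. By (5) and (11), its contribution is at least $d^2/(1+d)-2\xi d\ge-2\xi^2$.

3) The change satisfies $(A_\ell+W)\Delta x=j$, where $j$ is supported on block $i$ and equals the old $p^i$ minus the new $g^i$. Therefore $\|\Delta x\|_W\le\|j\|_{W^{-1}}\le(\xi+\rho^2)/\sqrt{1-\rho}\le2\xi$.

4) Let $x$ be the desired center. The body $(\mathcal Y^i-x)^\circ$ lies between $\frac14\mathbb B$ and $\mathrm{poly}\cdot\mathbb B$. A point $z$ belongs to it exactly when

$$\max_{y\in\mathcal X^i}\langle z,y\rangle+\zeta\|z\|-\langle z,x\rangle\le1.$$

The projection of $sz$ onto $\mathcal X^i$ attains this maximum up to $1/(2s)$. So one projection gives a weak membership test.

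By Fact 5, an affine change of coordinates places the body between $\mathbb B$ and $O(1)\mathbb B$. Summing over a grid of mesh $\kappa$ then gives $\bar z$ with error $O(\kappa)$ in $\|\cdot\|_{\Omega^{-1}}$, and $\Omega$ with relative error $O(\kappa)$. By (7), taking $\kappa$ to be a small multiple of $\rho^2$ gives a model.

For the last assertion, part 1 shows that $\|y-x^i\|_{x^i}\le\mathrm{poly}$ for all $y\in\mathcal Y^i$. As $\mathcal Y^i$ contains a ball of radius $\zeta$, we get $\nabla^2\psi_i(x^i)\preccurlyeq\mathrm{poly}\cdot I$. The open unit ball of the local norm at $x^i$ lies in $\mathcal Y^i$, which proves the claim. ∎

### Proof of Proposition 1 (One stage)

Call a refresh of agent $i$ *earned in $I$* if $x^i$ moves by at least $\gamma$ in $\|\cdot\|_{W_i}$ over some subinterval of $I$ that ends just before this refresh and contains no refresh of $i$.

All thresholds lie in $[3\gamma,\bar h]$, and $2\xi\le\gamma$ for large $a'$. By Lemma 2.3, every refresh of an agent after its first one in $I$ is earned. Hence at most $N$ refreshes in $I$ are unearned. A refresh is also earned if it occurs at a drift that exceeds the largest drift at the start of $I$ by at least $\gamma$.

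Suppose that every subinterval of $I$ is a disjoint union of at most $b_0$ members of a family $\mathcal I$. By the Cauchy–Schwarz inequality, an earned refresh contributes at least $\gamma^2/b_0$ to $\sum_{\mathcal I}\mu$. Different refreshes use different pairs of an agent and a member. Thus

$$\#\{\text{refreshes earned in }I\}\le\frac{b_0}{\gamma^2}\sum_{I'\in\mathcal I}\mu(I'). \tag{12}$$

Only members that end before the last refresh of $I$ are needed in this sum.

**Step 1: all states are valid.** A run with threshold $h$ ends with all drifts at most $h+\gamma$, and a load event adds at most $\gamma$. So every run starts with drifts at most $\bar h+2\gamma$.

Consider $\nu\le2N+1$ consecutive refreshes, each performed from a valid state. The load is constant, so $\langle\Delta p,\Delta x\rangle\le0$ on every subinterval, by (4). Lemma 2.2 gives $\mu(I')\le2\xi^2\nu(I')$ whenever $I'$ has valid endpoints. Apply (12) to the dyadic subintervals, which have $B$ scales and allow $b_0=2B$. For large $a'$, the number of earned refreshes is at most

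$$4B^2\xi^2\gamma^{-2}\nu\le\nu/2. \tag{13}$$

It follows that $\nu\le2N$.

Now take the longest initial part of a run whose refreshes are performed from valid states. Let $\nu_j$ count its refreshes at drift greater than $h_j=\bar h+2\gamma+3\gamma j$, and group these into maximal consecutive stretches. At the start of such a stretch all drifts are at most $h_j+2\gamma$. Indeed, either the run has just begun, or the preceding refresh was at drift at most $h_j$, and then the selection rule and Lemma 2.3 apply.

So every refresh at drift greater than $h_{j+1}$ is earned in its stretch. By (13), $\nu_{j+1}\le\nu_j/2$, and hence $\nu_B=0$. After each refresh, therefore, all drifts are at most $h_B+2\gamma=\rho$. The initial part is thus the whole run, and all states are valid.

Consequently $x$ stays in $\mathcal Y$, and every input $r$ in Algorithm 1 has norm at most $\mathrm{poly}$. Since $\|(A_\ell+W)^{-1}r\|_W\le\|r\|_{A_\ell^{-1}}$, splitting stops at depth $O(\log\Gamma)$. In particular the algorithm terminates, and $\|f\|,\|p\|\le\mathrm{poly}$ throughout.

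**Step 2: energies.** Consider a call or phase $I$ of level $k$, with input $r$ and starting point $x$. Define its *energy* and its *defect* by

$$E=\sup_{y\in\mathcal Y}\Big\{\langle r,y-x\rangle-\tfrac12\|y-x\|_k^2\Big\}\ge0,\qquad\delta=2\xi^2\nu(I)+\sum|\langle e,\Delta x\rangle|.$$

The sum is over all calls strictly inside $I$, each with its own error and displacement. The defects of disjoint calls or phases inside $I$ add up to at most $\delta$.

Let $I$ be a phase. Write $H=H_k$ and $M=M_k$, and let $e_t$ and $\Delta p_t$ belong to its $t$-th subcall. By (3) and the definition of the error,

$$A_ku_t+\Delta p_t+H\dot u_t-M\dot u_t+M\dot u_{t-1}=r/T-e_t. \tag{14}$$

Define

$$\Psi_t=\tfrac12\|u_t\|_H^2-\langle M\dot u_t,u_t\rangle+\tfrac14\|\dot u_t\|_H^2\;\ge\;\tfrac38\|u_t\|_H^2+\tfrac18\|\dot u_t\|_H^2.$$

Expanding and using (3) gives

$$\langle H\dot u_t-M\dot u_t+M\dot u_{t-1},u_t\rangle-(\Psi_t-\Psi_{t-1})=\tfrac14\|\dot u_t\|_H^2+\tfrac14\|\dot u_{t-1}\|_H^2+\langle M\dot u_{t-1},\dot u_t\rangle\ge0.$$

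Take the inner product of (14) with $u_t$, apply Lemma 2.2, and sum over the first $t$ steps. Put $z_t=u_1+\dots+u_t$, so that $\|z_t\|_k^2\le T\sum_{t'\le t}\|u_{t'}\|_k^2$. We obtain

$$T\Psi_t+\|z_t\|_k^2-\langle r,z_t\rangle\le T\delta,\qquad\text{and hence}\qquad\Psi_t\le E/T+\delta. \tag{15}$$

The next subcall starts at $x+z_t$ with input $r/T+v$, where $v=(H-M)u_t-M\dot u_t$. Let $y\in\mathcal Y$ and $u=y-x-z_t$. The definition of $E$ and (15) give

$$\langle r,u\rangle\le E+\tfrac12\|u+z_t\|_k^2-\langle r,z_t\rangle\le E+\|u\|_k^2+T\delta. \tag{16}$$

Moreover, by (3),

$$|\langle v,u\rangle|\le\big(\tfrac54\|u_t\|_H+\tfrac14\|\dot u_t\|_H\big)\|u\|_H\le\sqrt{5\Psi_t}\,\|u\|_H,\qquad\|u\|_{k+1}^2\ge\|u\|_k^2+\tfrac34\|u\|_H^2.$$

Since $T\ge2$, this subcall has energy at most $E/T+\delta+\frac{10}3\Psi_t$. So the subcalls of the phase have total energy at most $5(E+T\delta)$.

The output $r'=Hu_T-M\dot u_T$ also satisfies $|\langle r',u\rangle|\le\sqrt{5\Psi_T}\|u\|_H$ for all $u$. Let $\|\cdot\|_{k*}$ be the norm dual to $\|\cdot\|_k$. By (3), (15) and $T=15000K$, the energy $E'$ of the next phase obeys

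$$E'\le\tfrac12\|r'\|_{k*}^2\le\tfrac14(E+T\delta). \tag{17}$$

Summing over the phases of a call yields the first statement below. The second follows from (14)–(16) with $T=2$ and $H=M=0$.

- The subcalls of a call of level $k<\ell$ have total energy at most $7(E+T\delta)$.
- The two subcalls of a split have total energy at most $E+2\delta$.

**Step 3: counting refreshes.** Let $I$ be a phase or the top call. The calls inside it form $O(\log\Gamma)$ generations, and the factor $7$ is incurred at most $\ell=O(1)$ times. So their energies sum to $O(\log^2\Gamma)(E+T\delta)$.

For each such call $I'$, of level $k'$, Lemma 2.2 gives

$$\mu(I')\le\langle r-e,\Delta x\rangle-\|\Delta x\|_{k'}^2+2\xi^2\nu(I')\le E(I')+|\langle e,\Delta x\rangle|+2\xi^2\nu(I').$$

In the same way, $\mu$ of a single load event is at most the energy of its call. Dyadic subintervals of runs satisfy $\mu\le2\xi^2\nu$. Let $\mathcal I$ consist of these three kinds of intervals. Then

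$$\sum_{I'\in\mathcal I}\mu(I')\le O(\log^2\Gamma)(E+T\delta). \tag{18}$$

The tree of calls has at most $\ell$ generations with branching $T\Lambda$, and $O(\log\Gamma)$ generations with branching $2$. So (12) applies with $b_0=O(T\log\Gamma)$, and

$$\#\{\text{refreshes earned in }I\}\le\Theta\,(E+T\delta),\qquad\Theta=O(T\gamma^{-2}\log^3\Gamma). \tag{19}$$

We have $\xi=4\rho^2$, and $\rho/\gamma=\mathrm{plog}$ does not depend on $a'$. So for large $a'$,

$$2\xi^2T\Theta\le\tfrac14. \tag{20}$$

**Step 4: accuracy.** Let $\epsilon_k=\Gamma^{-3^ka_0}$, with $a_0\ge1$ a large constant. We show by downward induction that calls of level $k$ have error at most $\epsilon_k$. At level $\ell$ the error is zero, by (4).

Consider a call of level $k<\ell$, and a phase other than its first. Let $h'$ be the lowest threshold used in that phase. All thresholds of the preceding phase are at most $h'-3\gamma$, so the phase starts with drifts at most $h'-2\gamma$. Therefore *all* its refreshes are earned in it.

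By (19), (20) and the induction hypothesis,

$$T\delta\le\tfrac14(E+T\delta)+\mathrm{poly}\cdot\epsilon_{k+1}.$$

Since $E\le\frac12\|r\|_{k*}^2$, inequality (17) now gives

$$\|r'\|_{k*}^2\le\tfrac13\|r\|_{k*}^2+\mathrm{poly}\cdot\epsilon_{k+1}.$$

The input of the second phase has norm at most $\mathrm{poly}$. Hence the output of the last phase has norm at most $\mathrm{poly}\cdot(3^{-\Lambda/2}+\epsilon_{k+1}^{1/2})$.

Summing (14) over all steps and phases shows that the error of the call is this last output plus the errors of its $T\Lambda$ subcalls. Since $\epsilon_{k+1}=\epsilon_k^3$, the error is at most $\epsilon_k$ if first $a_0$ and then $a$ are large enough.

**Step 5: cost.** The top call has energy $O(N)$. By (19), (20) and Step 4, its number $\nu$ of refreshes satisfies $\nu\le N+\Theta\cdot O(N)+\nu/4$. Hence $\nu\le NK^3\,\mathrm{plog}$.

A split that contains no refresh has $\mu>\gamma^2$, and each refresh lies in $O(\log\Gamma)$ splits. So, by (18), there are at most $NK^3\,\mathrm{plog}$ splits.

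The phases of level $k$ contain $(T\Lambda)^{k+1}$ steps in total. Each step reads and writes only coordinates in $V_k$ and multiplies by $H_k$ and $M_k$. This takes $m_k\,\mathrm{plog}$ accesses and operations. Since $T\Lambda=m^{\eta'}\mathrm{plog}$,

$$(T\Lambda)^{k+1}m_k\le mK\,\mathrm{plog}.$$

As $m_{\ell-1}\ge1$, the same bound holds for the number of calls of level $\ell$ that do not come from a split.

By Appendix C, every access, test, selection and event costs $K\,\mathrm{plog}$. By Lemma 2.4, every new model costs $K^{2n}\,\mathrm{plog}$. The total is $mK^{2n+3}\,\mathrm{plog}=m^{1+\eta}\,\mathrm{plog}$. ∎

### Proof of Theorem 2 (Variational inequalities)

On $\mathcal Y$ we have $\|Ax-b\|\le\Gamma^4$. We check that Proposition 1 applies to each of the $O(\log\Gamma)$ stages of Algorithm 2.

In the first stage all drifts are zero. Each $x^i$ is at distance at least $\zeta/O(1)$ from $\partial\mathcal Y^i$, so $\|p\|\le\mathrm{poly}$ by Lemma 2.1. For $y\in\mathcal Y^i$, the point $x^i-(y-x^i)/O(1)$ also lies in $\mathcal Y^i$. Thus Lemma 2.1 gives $\langle-p^i,y-x^i\rangle\le O(1)$. Since $\tau=\Gamma^{-5}$, the input satisfies $\langle r,y-x\rangle\le O(N)$ on $\mathcal Y$.

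A stage ends with $\tau(Ax-b)+p=-e$, where $\|e\|\le1/\Gamma$. In particular $\|p\|\le\mathrm{poly}$. The next input is $p+2e$, which has the required bound by Lemma 2.1.

After the last stage, Lemma 2.1 gives

$$\langle Ax-b,x-x^\star\rangle=\tau^{-1}\langle p+e,x^\star-x\rangle\le O(\Gamma^{-4}).$$

The point $x$ is within $\zeta\sqrt N$ of $\mathcal X$, so $\langle Ax^\star-b,x-x^\star\rangle\ge-\Gamma^{-4}$. Subtracting yields $\Gamma^{-1}\|x-x^\star\|^2\le O(\Gamma^{-4})$, and hence $\|x-x^\star\|\le1/\Gamma$. Randomness is used only in the $\ell$ applications of Lemma 1. ∎

### Proof of Theorem 1 (Network aggregative games)

Let $\lambda=\varepsilon/5$. Obtain $P'$ from $(1-\lambda)P$ by deleting the entries below $\lambda/N$. Then $\sum_j|P_{ij}-P'_{ij}|\le2\lambda$. Compute $\pi$ by Fact 3. It satisfies $1/2\le\pi_i\le3N/(2\lambda)$.

Build a graph with two copies $i^+$ and $i^-$ of each agent and a ground $0$. Its edges are:

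- $i^\pm\to j^\mp$, with weight $\pi_iP'_{ij}$;
- $i^\pm\to0$, with weight $\pi_i(1-\sum_jP'_{ij})\ge\lambda/2$;
- $0\to j^\pm$, with weight $\pi_j-\sum_i\pi_iP'_{ij}\ge1/2$.

Each copy of $i$ has incoming and outgoing weight $\pi_i$. So the graph is Eulerian. It is connected and has $O(m)$ edges.

Since $C$ is symmetric, $-C=\Sigma R$, where $\Sigma=(C^2)^{1/2}$ and $R$ is a symmetric orthogonal matrix commuting with $\Sigma$. Give $i^+$ the set $\mathcal X^i$ and the vector $b^{i^+}=-\pi_ic_i$. Give $i^-$ the set $R\mathcal X^i$ and the vector $b^{i^-}=-\pi_iRc_i$. Give both copies the block

$$D_i=\pi_i\big((q_i+\lambda)I-\Sigma\big)\succcurlyeq\tfrac\lambda2I,$$

where the inequality uses Assumption 2. Theorem 2 applies with $\Gamma=(m\beta/\varepsilon)^{O(1)}$, and

$$(Ax)^{i^\pm}=\pi_i\Big((q_i+\lambda)x^{i^\pm}-\Sigma\sum_jP'_{ij}x^{j^\mp}\Big).$$

The variational inequality is invariant under $(x^{i^+},x^{i^-})\mapsto(Rx^{i^-},Rx^{i^+})$. Its unique solution therefore has $x^{i^-}=Rx^{i^+}$. So the points $x^i=x^{i^+}$ satisfy

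$$x^i=\mathrm{Proj}_{\mathcal X^i}\Big(-\big(C\textstyle\sum_jP'_{ij}x^j+c_i+\lambda x^i\big)/q_i\Big).$$

Projections are nonexpansive, so these points form a $3\lambda$-Nash equilibrium. Compute them to within $\lambda$ by Theorem 2, and project the results onto the sets $\mathcal X^i$. This increases each residual by at most $2\lambda$. Applying Theorem 2 with $\eta/2$ absorbs the powers of $\log m$. ∎

### Proof of Corollaries 1 and 2 (Applications)

Up to terms independent of $x^i$, the cost (1) has $q_i=1+\theta_i$, $C=-I$ and $c_i=-\theta_ix^i_{(0)}$. After rescaling opinions by $1/\sqrt n$, Theorem 1 applies. If all $\theta_i\ge\theta$, the best response map contracts $\max_i\|x^i\|$ by the factor $1/(1+\theta)$. An $\varepsilon$-Nash equilibrium is then within $(1+1/\theta)\varepsilon$ of the exact one. This proves Corollary 1.

For Corollary 2, work in dimension $n+1$ with the given truncated epigraphs, rescaled to lie in $\mathbb B$. Take $\Sigma=\mathrm{diag}(I_n,0)$ and $D=\Gamma^{-3}I$. Replace each edge by two opposite edges, and join every vertex to the ground in both directions with weight $\Gamma^{-3}$. Then $A$ is symmetric. With the weights and $b$ scaled accordingly, the variational inequality is the optimality condition for the epigraph formulation, whose objective is perturbed by $O(N\Gamma^{-3})$. Apply Theorem 2 with a fixed power of $\Gamma$, and project the result onto the epigraphs. ∎

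## Appendix C

We show that each access, test, selection and event in Algorithm 1 can be performed in $K\,\mathrm{plog}$ operations, apart from the computation of new models. The vector $x$ is never stored explicitly.

*Loads.* The input of a call of level $k+1$ is a multiple of the input of its parent, plus a vector $s_k$ supported on $V_k$. The multiple is $1/T$ in the first phase and $0$ afterwards. Let $s_{-1}$ be the top input. Then every input at level $\ell$ is a known linear combination of $s_{-1},\dots,s_{\ell-1}$. We store

$$f=f^0+\sum_k\alpha_ks_k,$$

so a load event changes only $\alpha\in\mathbb R^{\ell+1}$. Before overwriting $s_k$, we add $\alpha_ks_k$ to $f^0$ and reset $\alpha_k$ to zero. This changes data only at vertices of $V_k$.

*Strategies.* The matrix $A_\ell+W$ of system (4) is positive definite and supported on a tree rooted at $0$. Elimination from the leaves expresses each $x^i$ as an affine function of $\alpha$ and of the strategy of its parent. This function depends only on the data in the subtree of $i$.

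We store these functions. At each vertex, we keep the contributions of the children in a balanced binary tree of partial sums. Reading $x^i$, or changing the data of vertex $i$, then involves only the path from $i$ to the root, which has length at most $\ell K$.

*Drifts.* Let $\omega=1+\lceil(\rho/\gamma)\ln N\rceil=\mathrm{plog}$. For every subtree and every partial sum, we also store $\sum_jd_j^2$ and $\sum_jd_j^{2\omega}$ as polynomials in $\alpha$ and the parent's strategy. These polynomials have $n+\ell+1=O(1)$ variables and degree $\mathrm{plog}$, so they have $\mathrm{plog}$ coefficients. They are updated along the same path by addition and affine substitution.

*The splitting test.* At the root, the homogeneous quadratic part of $\sum_jd_j^2$, evaluated at the coefficient vector of $r$, equals $\|(A_\ell+W)^{-1}r\|_W^2$.

*The selection.* Descend from the root. At each step the remaining agents are divided into a bounded number of stored parts, and we enter a part with the largest average of $d_j^{2\omega}$. The descent ends at an agent with $d_i^{2\omega}\ge N^{-1}\sum_jd_j^{2\omega}$. In a valid state this gives

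$$d_i\ge N^{-1/(2\omega)}\max_jd_j\ge(1-\gamma/\rho)\max_jd_j\ge\max_jd_j-\gamma.$$

The structure is rebuilt when $\tau$ changes, at a cost of at most $NK\,\mathrm{plog}$.

## References

[1] F. Parise, S. Grammatico, B. Gentile, and J. Lygeros, "Network aggregative games and distributed mean field control via consensus theory," arXiv:1506.07719, 2015.

[2] S. Grammatico, "Proximal dynamics in multiagent network games," *IEEE Trans. Control Netw. Syst.*, 2018.

[3] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games Econ. Behav.*, 2019.

[4] R. Zhu, J. Zhang, and K. You, "Networked aggregative games with linear convergence," arXiv:2105.05465, 2021.

[5] N. E. Friedkin and E. C. Johnsen, "Social influence networks and opinion change," *Advances in Group Processes*, 1999.

[6] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

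[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," *STOC*, 2017.

[8] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," *FOCS*, 2018.

[9] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, "Perron–Frobenius theory in nearly linear time," *SODA*, 2019; arXiv:1810.02348.

[10] L. Chen, R. Peng, and D. Wang, "2-norm flow diffusion in near-linear time," *FOCS*, 2021.

[11] A. Vladu, "Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices," arXiv:2504.20619, 2025.

[12] C.-H. Liu, A. Sidford, and T.-W. Tu, "Near-optimal parallel M-matrix scaling," arXiv:2610.22302, 2026.

[13] H. Ma, L. A. Végh, and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.

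[14] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, "Sparsified Cholesky and multigrid solvers for connection Laplacians," *STOC*, 2016.

[15] Y. T. Lee, Z. Song, and Q. Zhang, "Solving empirical risk minimization in the current matrix multiplication time," *COLT*, 2019.

[16] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth," *STOC*, 2021.

[17] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," *NeurIPS*, 2022.

[18] A. Mądry, "Fast approximation algorithms for cut-based problems in undirected graphs," *FOCS*, 2010.

[19] R. Kyng, S. Meierhans, and M. Probst Gutenberg, "Derandomizing directed random walks in almost-linear time," *FOCS*, 2022.

[20] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, 2020.

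[21] K. D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University, 1996.

[22] M. Elkin, Y. Emek, D. A. Spielman, and S.-H. Teng, "Lower-stretch spanning trees," *SIAM J. Comput.*, 2008.

[23] Y. T. Lee and M.-C. Yue, "Universal barrier is $n$-self-concordant," *Math. Oper. Res.*, 2021.

[24] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[25] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
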